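# Rare transitions and locally uniform regret in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret in a communicating Markov decision process $M$ is $K(M)\log T$, and the constant $K$ can jump when $M$ acquires a new transition, however unlikely. We determine what the regret does inside this jump. Let $M$ have no ties, let $M_T\to M$, and suppose that the optimal policy of $M_T$ spends a fraction $T^{-d(s)+o(1)}$ of its time in state $s$. Among learners that are consistent locally uniformly, the optimal regret on $M_T$ is $K(M;d)\log T$, where $K(M;d)$ is the value of an explicit multiscale convex program. The communicating and ergodic constants are its two extreme cases. We further characterize the regrets that one learner can achieve on several perturbations at once. It follows that asymptotic optimality cannot be made locally uniform. With $\ell$ time scales, the unavoidable loss is a factor $\Theta(\ell)$ in the worst case, and it can be as large as $\Omega(\sqrt{|\mathcal S|})$.

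## 1 Introduction

A learner drives an unknown Markov decision process, and its optimal policy keeps it within a small set of states. To learn about the other states, it has to pay for the trip. Now let the process leak, so that with probability $\varepsilon$ the learner is thrown somewhere else. For about $1/\varepsilon$ steps, nothing changes. After that, the remote states are visited for free, but the learner also has to play well there.

The two ends of this story are known. For a fixed communicating model $M$, the **regret** $\mathrm{Reg}(T;M)=Tg^*(M)-\mathbf E\sum_{t\le T}R_t$ of a consistent learner is at least $K(M)\log T+o(\log T)$ (Boone and Maillard, 2025), and the algorithm `ECoE*` of Boone (2025) matches this bound. The leaky model is ergodic, so its constant is the decoupled one of Burnetas and Katehakis (1997). That constant need not tend to $K(M)$ as $\varepsilon\to0$. Accordingly, the continuity results of Boone (2025) use a *support-aware* norm, for which the leaky model is infinitely far from $M$.

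> *What is the optimal regret near $M$ in the ordinary norm, when the horizon and the leaks vary together? Can one learner achieve it everywhere near $M$?*

To our knowledge, this has not been asked. Sharp constants are known for fixed models (Lai and Robbins, 1985; Graves and Lai, 1997; Ok et al., 2018; Dong and Ma, 2023). In finite horizon, Tirinzoni et al. (2021) show how the constant changes form when optimal policies visit every state. Finite-time analyses either give up the constant (Simchowitz and Jamieson, 2019; Dann et al., 2021), or keep the constant of the true model and add lower-order terms (Wagenmaker and Foster, 2023). Fruit et al. (2018) study vanishing transitions that make the diameter explode. Here the diameter stays bounded and the Bellman gaps stay away from zero.

In this paper, we answer both questions around every model without ties. Exploration reduces to a deterministic online covering problem in logarithmic time. Every locally consistent learner yields a solution of that problem (Theorem 1), and every solution is implemented by a learner (Theorem 3). This gives the exact constant (Corollary 4) and a negative answer to the second question (Theorem 6).

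## 2 Preliminaries

**General notations.** The state space $\mathcal S$ and the space $\mathcal Z$ of state-action pairs are finite. We write $N_t(z)$ for the number of plays of $z$ in the first $t$ steps, $N_t(s)=\sum_aN_t(s,a)$, and $L=\log T$. By convention, $0\cdot\infty=0$ and $\inf\emptyset=\infty$. The letter $c$ denotes constants that may change from line to line.

### 2.1 Regular models

A **model** $M=(r,p)$ has Bernoulli rewards with means $r(z)\in(0,1)$ and an arbitrary kernel $p$. We set $M(z)=\mathrm{Ber}(r(z))\otimes p(z)$ and $\|M'-M\|=\max_z\|M'(z)-M(z)\|_1$. Let $\mathcal M$ be the space of all communicating models.

For $M\in\mathcal M$, the Bellman equation $g+h(s)=\max_a\{r(s,a)+p(s,a)h\}$ has a solution. Every solution has $g=g^*(M)$, and the span $\mathrm{sp}(h)$ is at most the diameter (Puterman, 1994; Bartlett and Tewari, 2009). The diameter is locally bounded. So, along a convergent sequence in $\mathcal M$, solutions normalized at one state have limit points, and these solve the equation of the limit model. In particular, $g^*$ is continuous.

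The **gaps** $\Delta(s,a)=g+h(s)-r(s,a)-p(s,a)h\ge0$ of any solution satisfy, by telescoping,
$$
\big|\mathrm{Reg}(T;M)-\mathbf E[N_T\cdot\Delta]\big|\le \mathrm{sp}(h). \tag{1}
$$

**Definition 1 (Regular model).** A model $M\in\mathcal M$ is **regular** if some Bellman solution has a unique greedy policy $\pi_M$, and this policy is unichain.

This is a non-degeneracy condition in the sense of Boone and Gaujal (2025). The policy $\pi_M$ does not depend on the solution. Indeed, averaging the gaps shows that two such policies have the same recurrent class. The difference of the two solutions is then superharmonic for one policy and subharmonic for the other, hence constant.

Being communicating or unichain is preserved when supports grow. Moreover, the gain, bias and stationary law of a unichain policy solve nonsingular linear systems. So regular models form an open set, on which $\pi_M$ is locally constant and the gaps and the stationary law are continuous.

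From now on, we fix a regular model $M$, called the **center**. Its policy is $\pi$, with recurrent class $C$, gain $g$, bias $h$ and gaps $\Delta$. We fix a state $o\in C$. For $U\subseteq\mathcal S$, let $\pi(U)=\{(s,\pi(s)):s\in U\}$. A set $U$ is **closed** if it is non-empty and $\pi$ cannot leave it in $M$. Every closed set contains $C$. For $\mu\in\mathbf R_+^{\mathcal Z}$, write
$$
\mathrm{KL}_\mu(M')=\sum_z\mu(z)\,\mathrm{KL}(M(z)\|M'(z)).
$$

### 2.2 Learners and the two known constants

Learners may know the horizon $T$, which only strengthens our lower bounds. A learner that does not use $T$ is **anytime**. A learner is **consistent** if $\mathrm{Reg}(T;M')=o(T^\eta)$ for all $M'\in\mathcal M$ and $\eta>0$. Since our models move with $T$, we need a uniform version.

**Definition 2 (Local consistency).** A learner is **locally consistent** if $\sup_{M'\in\mathcal K}\mathrm{Reg}(T;M')=o(T^\eta)$ for every $\eta>0$ and every compact set $\mathcal K$ of regular models.

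At the center, the constant of Boone and Maillard (2025) reads
$$
K(M)=\inf\big\{\mu\cdot\Delta:\ \mu\text{ is invariant, and }\mathrm{KL}_\mu(M')\ge1\text{ for all }M'\in\mathrm{Cnf}(M)\big\}.
$$
Here $\mu$ is **invariant** if $\sum_a\mu(s,a)=\sum_z\mu(z)p(s|z)$ for all $s$. The set $\mathrm{Cnf}(M)$ consists of the models $M'\gg M$ that equal $M$ on $\pi(C)$ and have $g^*(M')>g$.

The formula of Burnetas and Katehakis (1997), evaluated at $M$, is
$$
K_{\rm erg}(M)=\sum_{z\notin\pi(\mathcal S)}\frac{\Delta(z)}{\kappa(z)},\qquad
\kappa(s,a)=\inf\big\{\mathrm{KL}(M(s,a)\|\mathrm{Ber}(r')\otimes p'):\ r'+p'h>g+h(s)\big\}.
$$

## 3 The multiscale lower bound $K(M;d)$

### 3.1 Scenarios: The time scales of a perturbation

In all that follows, $T$ may range over any infinite set of integers.

**Definition 3 (Scenario).** A **scenario** is a map $d:\mathcal S\to[0,1]$ such that $\{d\le u\}$ is closed for all $u\in[0,1]$. A sequence $(M_T)$ **realizes** $d$ if $M_T\to M$ and the stationary law $\rho_T$ of $\pi$ in $M_T$ satisfies
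$$
\max\{\rho_T(s),1/T\}=T^{-d(s)+o(1)}\qquad\text{for all }s.
$$

So optimal play starts to visit $s$ around time $T^{d(s)}$. Every sequence $M_T\to M$ realizes a scenario along a subsequence. Indeed, the limiting exponents vanish on $C$, and $p(s'|s,\pi(s))>0$ implies $\rho_T(s')\ge c\rho_T(s)$.

Conversely, every scenario has a **canonical realization** $M_T^d$. Starting from $M$, let the pair $(o,\pi(o))$ jump to each state $s$ with probability $T^{-d(s)}/L$, and follow its old law otherwise. Then mix every row of the kernel with the uniform law, with weight $T^{-2}$. These models are ergodic, and $\rho_T(s)\ge cT^{-d(s)}/L$. When $d(s)>0$, the set $\{d\ge d(s)\}$ is entered at rate $O(T^{-d(s)})$ and left in bounded expected time, which gives the matching upper bound.

### 3.2 Schedules: Exploration in logarithmic time

Suppose that the states of a closed set $U$ are visited for free. Then the pairs of $\pi(U)$ are known almost exactly, and exploration can start anywhere in $U$. For closed sets $V\subseteq U$, we therefore define
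$$
\begin{aligned}
\mathrm{Flow}(U)&=\Big\{\nu\in\mathbf R_+^{\mathcal Z}:\ \textstyle\sum_a\nu(s,a)=\sum_z\nu(z)p(s|z)\text{ for all }s\notin U\Big\},\\
\mathrm{Alt}(V,U)&=\big\{M'\text{ regular}:\ M'=M\text{ on }\pi(U),\text{ and }\pi_{M'}\ne\pi\text{ somewhere on }V\big\},\\
I(\mu;V,U)&=\inf\{\mathrm{KL}_\mu(M'):\ M'\in\mathrm{Alt}(V,U)\}.
\end{aligned}
$$
The first set contracts $U$ to a point, in the manner of the minors of Boone and Maillard (2025).

Let $\mathcal D$ be a finite family of scenarios. Take a grid $0=u_0<\dots<u_J=1$ that contains all their values, and set $U_j^d=\{d\le u_j\}$. Period $j$ runs from time $T^{u_j}$ to time $T^{u_{j+1}}$.

**Definition 4 (Schedule).** A **schedule** for $\mathcal D$ is a family $(\nu_j^d)_{d\in\mathcal D,\,0\le j<J}$, with partial sums $\mu_j^d=\nu_0^d+\dots+\nu_j^d$, that satisfies:

- **(N) Navigation.** $\nu_j^d\in\mathrm{Flow}(U_j^d)$.
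- **(I) Information.** $I(\mu_j^d;U_i^d,U_j^d)\ge u_{j+1}-u_i$ for all $i\le j$.
- **(C) Causality.** $\nu_j^d=\nu_j^{d'}$ whenever $U_i^d=U_i^{d'}$ for all $i\le j$.

Its cost in scenario $d$ is $\mathrm{cost}(d)=\mu_{J-1}^d\cdot\Delta$. We write $K(M;d)$ for the infimum of $\mathrm{cost}(d)$ over the schedules for $\{d\}$.

The vector $L\nu_j^d$ counts the exploration of period $j$. By the end of that period, each state of $U_i^d$ has received about $T^{u_{j+1}-u_i}$ visits or more. Constraint (I) asks for enough evidence to justify that many plays of $\pi$ there. Since $I$ is concave in $\mu$, the program is convex.

Schedules exist. Let $\omega>0$ be the stationary law on $\mathcal Z$ of the uniform policy in $M$. By openness and Pinsker's inequality, there is $\gamma>0$ such that
$$
\mathrm{KL}_\omega(M')\ge\gamma\quad\text{for every regular }M'\text{ with }\pi_{M'}\ne\pi. \tag{2}
$$
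Hence the invariant measure $\omega/\gamma$ meets every constraint (I) by itself.

**Theorem 1 (Lower bound).** *Fix a locally consistent learner. Every sequence of horizons has a subsequence along which, for some schedule for $\mathcal D$,*
$$
\liminf_T\frac{\mathrm{Reg}(T;M_T^d)}{\log T}\ge\mathrm{cost}(d)\qquad\text{for all }d\in\mathcal D.
$$
*If $\mathcal D=\{d\}$, the same holds for every realization of $d$.*

The proof is in Appendix B.

### 3.3 One time scale: From the communicating constant to the ergodic one

Let $d_\alpha$ equal $0$ on $C$ and $\alpha$ elsewhere. For $\alpha>0$, it is realized by the kernels $(1-\varepsilon)p+\varepsilon\,\mathrm{Unif}$ with $\varepsilon=T^{-\alpha}$.

**Proposition 2.** *We have $K(M;d_1)=K(M)$ and $K(M;d_0)=K_{\rm erg}(M)$. On $(0,1)$, the map $\alpha\mapsto K(M;d_\alpha)$ is convex, and*
$$
\max\{\alpha K(M),(1-\alpha)K_{\rm erg}(M)\}\le K(M;d_\alpha)\le\alpha K(M)+(1-\alpha)K_{\rm erg}(M).
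$$

The proof is in Appendix A.3. The jump of $K$ is thus filled by a continuous curve. That curve is not a straight line in general.

**Example.** Take two states $o$ and $x$, and a small $\delta>0$. At $o$, one may *stay* with mean reward $\frac14+\delta$, or *go* to $x$ with mean reward $\delta$. The only action at $x$ returns to $o$ with mean reward $\frac12$.

The gap of *go* is $\delta$, and $h(x)>h(o)$. So $K_{\rm erg}(M)=\delta/\mathrm{kl}(\delta,2\delta)$, which tends to $1/(1-\log2)$ as $\delta\to0$. Raising the reward at $x$ shows that $K(M)\ge\delta/\mathrm{kl}(\frac12,\frac12+\delta)\sim1/(2\delta)$.

Period $0$ requires mass $\alpha K(M)/\delta$ on *go*, and period $1$ requires a total mass $1/\kappa(\textit{go})$. Hence $K(M;d_\alpha)=\max\{\alpha K(M),K_{\rm erg}(M)\}$. By Corollary 4 below, the optimal regret for $\varepsilon=T^{-\alpha}$ is, at first order,
$$
\max\big\{K(M)\log(1/\varepsilon),\ K_{\rm erg}(M)\log T\big\}.
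$$
The regret therefore has a **plateau** after time $1/\varepsilon$. The ergodic regime only starts at time $\varepsilon^{-K(M)/K_{\rm erg}(M)}$, and this exponent can be arbitrarily large.

## 4 `SchEx`, an algorithm that follows a schedule

### 4.1 Overview of `SchEx`

`SchEx` stands for scheduled exploration. Fix a schedule and $\eta>0$. Set $\tilde\nu_j^d=\nu_j^d+\eta\omega$ and $m=\lceil L^2\rceil$. Choose $\theta>0$ with $6\theta<\eta\gamma$ and $6\theta<\min_j(u_{j+1}-u_j)$. The algorithm has three kinds of moves.

**Sweeps.** A sweep plays uniformly random actions until every pair has been played.

**Excursions.** Let $\tilde\nu\in\mathrm{Flow}(U)$ be positive, and let $z=(s,a)$ with $s\in U$ and $a\ne\pi(s)$. An excursion of type $z$ for $(\tilde\nu,U)$ plays $z$, then draws actions proportionally to $\tilde\nu$ until the state is in $U$.

**Certified plays.** Let $n_t(z)=\min\{N_t(z),m\}$, and let $\hat M_t(z)$ be the empirical law of the first $n_t(z)$ outcomes of $z$. Set
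$$
G_t(M')=\sum_zn_t(z)\,\mathrm{KL}(\hat M_t(z)\|M'(z)).
$$
A pair $(s,a)$ is **certified** if $G_t(M')\ge\log N_t(s,a)+\sqrt L$ for every regular $M'$ with $\pi_{M'}(s)\ne a$.

The cap at $\log^2T$ samples plays the part of the skeleton of Boone (2025). The evidence is compared with the logarithm of a visit count, as in `IMED` (Honda and Takemura, 2015).

**Algorithm 1 (`SchEx`).**

1. Run $\lceil\eta L\rceil$ sweeps.
2. Repeat the following from the current state $s$. If an excursion starting at $s$ is pending, run it. Otherwise, if some pair $(s,a)$ is certified, play it. Otherwise, run a sweep.
3. In parallel, at each time $t_j=\lceil T^{u_j+2\theta}\rceil$ with $j<J$, set $\hat U_j=\{s:N_{t_j}(s)\ge T^\theta\}$. If $(\hat U_i)_{i\le j}=(U_i^d)_{i\le j}$ for some $d\in\mathcal D$, order $\lceil\tilde\nu_j^d(z)L\rceil$ excursions of each type $z$ for $(\tilde\nu_j^d,U_j^d)$.
4. If $m$ sweeps are ever completed, run `UCRL2` until the end.

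Line 3 is unambiguous by (C). Line 4 protects against models with ties: with confidence parameter $1/(3T)$, `UCRL2` has expected regret $O(\log T)$ on each communicating model (Jaksch et al., 2010, Theorem 4). Computational cost is ignored.

### 4.2 The regret guarantees of `SchEx`

**Theorem 3 (Upper bound).** *`SchEx` is consistent, and its regret is $O(\log T)$ uniformly on every compact set of regular models. For every $d\in\mathcal D$, every realization $(M_T)$ of $d$ and every initial state,*
$$
\limsup_T\frac{\mathrm{Reg}(T;M_T)}{\log T}\le\mathrm{cost}(d)+c\,\eta,
$$
*where $c$ depends only on $M$ and $J$.*

The proof is in Appendix C. Up to closure, the regret guarantees that are achievable simultaneously on the $M_T^d$ are therefore those that dominate the costs of a schedule. For one scenario, we obtain the exact constant.

**Corollary 4.** *For every realization $(M_T)$ of $d$,*
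$$
\inf\ \liminf_T\frac{\mathrm{Reg}(T;M_T)}{\log T}=\inf\ \limsup_T\frac{\mathrm{Reg}(T;M_T)}{\log T}=K(M;d),
$$
*where both infima range over locally consistent learners. In particular, $K(M;d)$ does not depend on the grid.*

`SchEx` uses the center and the horizon. The first dependence can be removed on compact sets, and the second along sparse horizons.

**Proposition 5.**

1. *Let $\mathcal K$ be a compact set of regular models for which $d$ is a scenario, and let $\eta>0$. One consistent and locally consistent learner achieves $K(M;d)+\eta$ on every realization of $d$ around every center $M\in\mathcal K$.*
2. *Along the horizons $T_i=\lceil\exp(2^{2^i})\rceil$, the limsup bound of Theorem 3 is achieved by an anytime learner that is consistent and locally consistent.*

The proof is in Appendix C.2.

## 5 The price of not knowing the scenario

Unlike the center, the scenario cannot be learned in advance, because a leak is invisible before it occurs. If $C=\mathcal S$, as in bandits and ergodic models, the only scenario is $d=0$ and there is no difficulty. In general, there is a price.

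**Theorem 6.**

1. *Suppose that each $d\in\mathcal D$ takes at most $\ell$ values in $[0,1)$, which always holds with $\ell=|\mathcal S|$. For every $\eta>0$, one consistent and locally consistent learner achieves $4\ell\,K(M;d)+\eta$ on all realizations of all $d\in\mathcal D$.*
2. *For every $k\ge2$, there are a regular model $M$ with $k^2+k+1$ states and a finite family $\mathcal D$ with $\ell=k+1$ that have the following property. For every locally consistent learner and every sequence of horizons, some $d\in\mathcal D$ satisfies*
$$
\limsup_T\frac{\mathrm{Reg}(T;M_T^d)}{\log T}>0.6\,k\,K(M;d)>0.
$$

The proof is in Appendix D. The second assertion has a consequence that needs no assumption on the learner, and so applies to `ECoE*`.

**Corollary 7 (Optimality is never locally uniform).** *On the pair space of Theorem 6 (2), let $\Lambda$ be any learner. There are an anytime learner $\Lambda'$ that is consistent and locally consistent, horizons $T\to\infty$, and models $M_T$ converging to a regular model, such that*
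$$
\mathrm{Reg}(T;M_T,\Lambda)\ge0.6\,k\,\mathrm{Reg}(T;M_T,\Lambda')\qquad\text{and}\qquad\mathrm{Reg}(T;M_T,\Lambda)=\Omega(\log T).
$$

*Proof.* If $\Lambda$ is not locally consistent, its regret is polynomial along a sequence of models that converges to a regular one, and any learner from Proposition 5 (2) works. Otherwise, apply Theorem 6 (2) along $(T_i)$. Then apply Proposition 5 (2) to a near-optimal schedule for the resulting $d$. ∎

## 6 Open directions

**The price in terms of states.** Theorem 6 determines the worst price up to a constant factor in terms of the number of scales. In terms of states, it only places it between orders $\sqrt{|\mathcal S|}$ and $|\mathcal S|$. We do not know the right exponent.

**Anytime learners.** Our lower bounds cover them at all horizons, but our matching upper bound only holds along a sparse sequence. An exact description at all horizons would have to relate a scenario to its dilations in logarithmic time.

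**Ties.** We have described the discontinuity of $K$ that comes from supports. Ties are another source of discontinuity (Boone, 2025). Centers at which the two interact are left open.

## Appendix A. Visit counts and alternative models

### A.1 Visits to rare states

Let $B_t$ be the number of plays outside $\pi(\mathcal S)$ in the first $t$ steps.

**Lemma A.1.** *Let $M'$ be near $M$, and let $\rho$ be the stationary law of $\pi$ in $M'$. Uniformly in $M'$, in the learner and in $t$,*
$$
\mathbf E\big|N_t(s,\pi(s))-t\rho(s)\big|\le c\Big(\sqrt{t\rho(s)}+1+\mathbf EB_t\Big).
$$

*Proof.* Let $P$ be the kernel of $\pi$ in $M'$. For $f:\mathcal S\to\mathbf R$, the Poisson equation $\phi-P\phi=f-\rho f$ has a solution with $\|\phi\|_\infty\le c\|f\|_\infty$. Telescoping gives
$$
\sum_{i\le t}f(S_i)=t\,\rho f+\sum_{i\le t}\xi_i+O\big(\|f\|_\infty(1+B_t)\big), \tag{3}
$$
where $\xi_i=\mathbf 1\{A_i=\pi(S_i)\}(\phi(S_{i+1})-P\phi(S_i))$ is a martingale difference.

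Take $f=\mathbf 1_s$, and let $v=P(\phi^2)-(P\phi)^2\ge0$. By stationarity,
$$
\rho v=\rho\big[(\mathbf 1_s-\rho(s))(\phi+P\phi)\big]\le c\rho(s).
$$
Therefore
$$
\mathbf E\Big(\sum_{i\le t}\xi_i\Big)^2\le\mathbf E\sum_{i\le t}v(S_i)\overset{(\dagger)}\le c\big(t\rho(s)+1+\mathbf EB_t\big),
$$
where $(\dagger)$ applies (3) to $v$. Conclude by the Cauchy–Schwarz inequality and $|N_t(s)-N_t(s,\pi(s))|\le B_t$. ∎

### A.2 Limits of alternatives

The first assertion below adapts the ergodic perturbation of Boone and Tuynman (2025).

**Lemma A.2.** *Let $U$ be closed or empty, and let $M'\in\mathcal M$ equal $M$ on $\pi(U)$. Call a model **smooth** if it is regular, equals $M$ on $\pi(U)$, and has fully supported laws at all other pairs.*

1. *$M'$ is a limit of smooth models.*
2. *Let $V\subseteq U$ be closed. Suppose that $M'$ is a limit of regular models whose policies differ from $\pi$ somewhere on $V$. Then $M'$ is a limit of smooth elements of $\mathrm{Alt}(V,U)$.*

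The divergence is continuous in its second argument, with values in $[0,\infty]$. So, in case (2), we have $\mathrm{KL}_\mu(M')\ge I(\mu;V,U)$. It also follows that the infimum defining $I$ may be restricted to smooth models.

*Proof.* (1) Mix the kernels outside $\pi(U)$ with a little of the uniform law. A recurrent class that uses a pair outside $\pi(U)$ is now all of $\mathcal S$, and any other recurrent class is $C$. So every deterministic policy is unichain. Take a Bellman solution and a greedy policy that prefers $\pi$ in case of ties. Slightly lower the rewards of the pairs outside $\pi(U)$ that this policy does not play. The result is smooth.

(2) Passing to the limit gives a Bellman solution $(g',h')$ of $M'$ with $h'(o)=0$. It has a greedy policy $\pi'$ with $\pi'(s_0)\ne\pi(s_0)$ for some $s_0\in V$.

Let $M^\eta$ be $M'$ with all rewards outside $\pi(U)$ raised by a small $\eta>0$. It suffices to approximate $M^\eta$. By (1), it is a limit of smooth models. Suppose that infinitely many of them lie outside $\mathrm{Alt}(V,U)$. Then $M^\eta$ has a Bellman solution $(g'',h'')$, with $h''(o)=0$, for which $\pi$ is greedy on $V$.

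Since $C\subseteq V$, we have $g''=g$. Since $g\le g'\le g''$, all three gains are equal. Subtracting the Bellman equations, we find that $f=h'-h''$ satisfies
$$
\begin{aligned}
f(s)&\ge p(s,\pi(s))f&&\text{for }s\in V,\\
f(s)&\le p'(s,\pi'(s))f-\eta\,\mathbf 1\{(s,\pi'(s))\notin\pi(U)\}&&\text{for all }s.
\end{aligned}
$$
From $V$, the policy $\pi$ reaches $o$ without leaving $V$. So the first line gives $f\ge0$ on $V$.

Average the second line over a recurrent class of $\pi'$ in $M'$. This shows that the class only uses pairs of $\pi(U)$, so it equals $C$. Thus $s_0\notin C$, and $\pi'$ reaches $o$ almost surely. Iterating the second line until that time gives $f(s_0)\le-\eta$, a contradiction. ∎

### A.3 Proof of Proposition 2

**The case $\alpha=1$.** A regular model that equals $M$ on $\pi(C)$ belongs to $\mathrm{Alt}(C,C)$ exactly when its gain exceeds $g$. To see this, average its gaps over $\pi(C)$. By Lemma A.2 and the continuity of $g^*$, we get $I(\mu;C,C)=\inf_{\mathrm{Cnf}(M)}\mathrm{KL}_\mu$.

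The imbalance of a vector in $\mathrm{Flow}(C)$ is supported on $C$ and sums to zero. As $\pi$ is irreducible on $C$, it is cancelled by adding a suitable non-negative measure on $\pi(C)$. This changes neither cost nor information, so $K(M;d_1)=K(M)$.

**The case $\alpha=0$.** In a model $M'$ that equals $M$ on $\pi(\mathcal S)$, the policy $\pi$ keeps its gain $g$ and its bias $h$. Suppose that $M'$ is regular and that $r'(s,a)+p'(s,a)h\le g+h(s)$ at all pairs. Lowering the rewards outside $\pi(\mathcal S)$ approximates $M'$ by regular models with policy $\pi$, so $\pi_{M'}=\pi$. Every alternative therefore violates one of these inequalities.

Conversely, give a single pair a fully supported law that violates its inequality. By Lemma A.2 (1), the resulting model is a limit of alternatives. Hence
$$
I(\mu;\mathcal S,\mathcal S)=\min\{\mu(z)\kappa(z):\ z\notin\pi(\mathcal S),\ \kappa(z)<\infty\},
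$$
and $K(M;d_0)=K_{\rm erg}(M)$.

**The case $0<\alpha<1$.** The constraints are $\nu_0\in\mathrm{Flow}(C)$, $\nu_1\ge0$, and
$$
I(\nu_0;C,C)\ge\alpha,\qquad I(\nu_0+\nu_1;C,\mathcal S)\ge1,\qquad I(\nu_0+\nu_1;\mathcal S,\mathcal S)\ge1-\alpha.
$$
They are jointly convex in $(\nu_0,\nu_1,\alpha)$. The first and third give the lower bound. For the upper bound, scale solutions of the two extreme programs by $\alpha$ and $1-\alpha$. The middle constraint then holds because $\mathrm{Alt}(C,\mathcal S)\subseteq\mathrm{Alt}(C,C)\cap\mathrm{Alt}(\mathcal S,\mathcal S)$. ∎

## Appendix B. Proof of Theorem 1

**Outline.** We take limits in law of the visit counts of each period, show that the limits satisfy the constraints almost surely, and average.

Pass to a subsequence along which $\mathrm{Reg}(T;M_T^d)/L$ converges in $[0,\infty]$ for every $d$. It is enough to build a schedule for the scenarios with a finite limit. Indeed, it extends to $\mathcal D$ by assigning $\omega/\gamma$ to every remaining prefix $(U_0,\dots,U_j)$. For these scenarios, (1) gives $\mathbf EB_T=O(L)$. We drop the index $d$.

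**(STEP 1) The candidate schedule.** Set $\sigma_0=0$ and $\sigma_j=\lfloor T^{u_j-\theta_T}\rfloor$ for $j\ge1$. Here $\theta_T\downarrow0$ is common to all scenarios, and is slow enough that
$$
\sigma_{j+1}\,\rho_T(s)\le1\qquad\text{for }s\notin U_j. \tag{4}
$$
By Lemma A.1,
$$
\sum_{z\notin\pi(U_j)}\mathbf EN_{\sigma_{j+1}}(z)=O(L). \tag{5}
$$
Let $X_j$ equal $(N_{\sigma_{j+1}}-N_{\sigma_j})/L$ outside $\pi(U_j)$, and $0$ on $\pi(U_j)$. By (5), along a further subsequence, $(X_j)_j$ converges in law to some integrable $(Y_j)_j$. Set $\nu_j=\mathbf EY_j$. Fatou's lemma, (1) and the continuity of the gaps give $\mathrm{cost}(d)\le\lim\mathrm{Reg}/L$.

**(STEP 2) Causality.** Suppose that $U_i^d=U_i^{d'}$ for all $i\le j$. Then $d(s)\ne d'(s)$ only if both values are at least $u_{j+1}$. So $\|M_T^d-M_T^{d'}\|=O(T^{-u_{j+1}}/L)$, and the laws of the first $\sigma_{j+1}$ steps are within $O(1/L)$ in total variation. Thus $Y_j$ has the same law in both scenarios. This is the only step that uses canonical realizations.

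**(STEP 3) Navigation.** Fix $s\notin U_j$. The number of visits to $s$ in $(\sigma_j,\sigma_{j+1}]$ equals
$$
\sum_z(N_{\sigma_{j+1}}-N_{\sigma_j})(z)\,p_T(s|z), \tag{6}
$$
up to $O(1)$ and a martingale term whose variance is at most the mean of (6). By Lemma A.1, the pairs of $\pi(U_j)$ contribute to that mean at most
$$
\sum_{x\in U_j}\big(2\sigma_{j+1}\rho_T(x)+O(L)\big)\,p_T(s|x,\pi(x))\overset{(\dagger)}\le2\sigma_{j+1}\rho_T(s)+o(L)\overset{(\ddagger)}=o(L).
$$
Here $(\dagger)$ uses stationarity and the closedness of $U_j$ in $M$, and $(\ddagger)$ is (4). By (5), the martingale term has variance $O(L)$. Dividing by $L$, we get $Y_j\in\mathrm{Flow}(U_j)$ almost surely, and (N) follows.

**(STEP 4) Information.** We use the change of measure of Lai and Robbins (1985). Fix $i\le j$ and a smooth $M'\in\mathrm{Alt}(U_i,U_j)$. Pick $s\in U_i$ with $\pi_{M'}(s)\ne\pi(s)$. Write $t=\sigma_{j+1}$ and $w=u_{j+1}-u_i$.

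Let $M'_T$ equal $M_T$ on $\pi(U_j)$ and $M'$ elsewhere, and let $\mathbf P'$ be the law of play in $M'_T$. Since $M'_T\to M'$, local consistency and (1) give $\mathbf E'N_t(s,\pi(s))\le T^{o(1)}$.

For $0<\eta<w$, consider the event $E=\{N_t(s,\pi(s))\ge T^{w-\eta}\}$. Markov's inequality gives $\mathbf P'(E)\le T^{-w+\eta+o(1)}$. Since $t\rho_T(s)\ge T^{w-o(1)}$, Lemma A.1 gives $\mathbf P(E)\to1$. Let $\mathcal L$ be the log-likelihood ratio of $M_T$ to $M'_T$ over the first $t$ steps. Then
$$
\mathbf P\big(E,\ \mathcal L\le(w-2\eta)L\big)\le T^{w-2\eta}\,\mathbf P'(E)\to0.
$$

On the other hand, $\mathcal L$ equals $\sum_{z\notin\pi(U_j)}N_t(z)\,\mathrm{KL}(M_T(z)\|M'(z))$ plus a martingale term. That term has variance $O(L)$, by (5) and the full supports of $M'$. Outside $\pi(U_j)$, we have $N_t=L(X_0+\dots+X_j)$. Hence $\mathrm{KL}_{Y_0+\dots+Y_j}(M')\ge w$ almost surely. Take expectations, then the infimum over smooth $M'$, to obtain (I). ∎

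## Appendix C. Regret analysis of `SchEx`

### C.1 Proof of Theorem 3

**Outline.** Steps 1 and 2 prove the consistency claims. Steps 3 and 4 show that, along a realization, additional sweeps are unlikely. Step 5 adds up the costs.

The successive outcomes of each pair may be viewed as independent i.i.d. sequences. On compact subsets of $\mathcal M$, the durations of sweeps and excursions have uniformly geometric tails, conditionally on the past.

**(STEP 1) Certified plays are almost never wrong.** Let the true model be any $M^\circ\in\mathcal M$. By Lemma A.2 (1) with $U=\emptyset$, it is a limit of regular models with a common policy $\pi^\circ$. This policy is greedy for a Bellman solution of $M^\circ$. By (1), only the plays outside $\pi^\circ$ contribute to the regret, up to $O(1)$.

The statistic $G_t$ depends on an array of outcome counts, which takes at most $(m+1)^{2|\mathcal S||\mathcal Z|}$ values. By the method of types, an array whose statistic at $M^\circ$ equals $x$ occurs with probability at most $e^{-x}$. So
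$$
\mathbf P\Big(\sup_tG_t(M^\circ)\ge x\Big)\le(m+1)^{2|\mathcal S||\mathcal Z|}e^{-x}.
$$
If a pair $z$ outside $\pi^\circ$ is certified while $N_t(z)=i$, then $G_t(M^\circ)\ge\log i+\sqrt L$ by continuity. Summing over $i\le T$, the expected number of certified plays of $z$ is at most
$$
(m+1)^{2|\mathcal S||\mathcal Z|}e^{-\sqrt L}(1+L)=o(1),
$$
uniformly in $M^\circ$. Sweeps cost $O(L^2)$, while excursions and `UCRL2` cost $O(L)$. So `SchEx` is consistent.

**(STEP 2) Uniform logarithmic regret.** Let $M^\circ$ range over a compact set of regular models. There is $\beta>0$ such that every regular model within $2\beta$ of $M^\circ$ has the policy $\pi^\circ=\pi_{M^\circ}$.

For a large constant $c_0\ge\eta$, with probability at least $1-1/T$, all empirical laws built on between $c_0L$ and $m$ outcomes are within $\beta$ of the truth. On this event, after $\lceil c_0L\rceil$ sweeps, Pinsker's inequality gives $G_t(M')\ge c_0L\beta^2/2\ge2L$ for every regular $M'$ with another policy. From then on, $\pi^\circ$ is always certified. Hence
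$$
\mathbf P\big(\text{more than }\lceil c_0L\rceil\text{ sweeps are started}\big)\le1/T. \tag{7}
$$
With Step 1, the expected number of plays outside $\pi^\circ$ is $O(L)$ uniformly, and so is the regret.

**(STEP 3) A likely event.** Now let $(M_T)$ realize $d\in\mathcal D$. Set $t'_j=\lceil T^{u_j+3\theta}\rceil$ for $j<J$, and $t'_J=T$. We claim that, with probability tending to one, the following hold for all $j<J$.

- **(a)** `UCRL2` is never called, and sweeps and excursions take at most $L^2$ steps in total. Every empirical law built on between $\eta L$ and $m$ outcomes is within $L^{-1/4}$ of the truth.
- **(b)** $\hat U_j=U_j$, and each pair of $\pi(U_j)$ is played at least $T^\theta$ times in $(t_j,t'_j]$. Moreover, $N_{t'_{j+1}}(s,\pi(s))\le T^{(u_{j+1}-d(s))_++4\theta}$ for all $s$.
- **(c)** By time $t'_j$, excursions have played each $z\notin\pi(U_j)$ at least $\mu_j(z)L$ times.

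Item (a) follows from (7) and the inequalities of Markov and Hoeffding. Item (b) follows from Lemma A.1, as $\mathbf EB_T=O(L)$ by Step 2.

Under (a) and (b), each $s\in U_j$ sees a certified play in $(t_j,t'_j]$. At that moment no excursion from $s$ is pending or running. So all excursions ordered at $t_j$ are finished by $t'_j$.

Let $e_z$ be the expected count vector, in $M$, of an excursion of type $z$ for $(\tilde\nu_j,U_j)$. Summing over types, we have
$$
\sum_z\tilde\nu_j(z)\,e_z=\tilde\nu_j\qquad\text{outside }\pi(U_j). \tag{8}
$$
Indeed, the two sides agree on the types themselves. Outside $U_j$, both follow the excursion policy, and by (N) both state marginals solve $x=b+xP$. Here $b$ is the inflow from the types, and $P$ is the kernel of the excursion policy restricted to $\mathcal S\setminus U_j$. This kernel is transient, so the solution is unique.

Excursions of a given type and period are i.i.d., after completing the sequence with independent copies if some are never run. In $M_T$, their means tend to $e_z$ and their variances are bounded. As $\tilde\nu_j>\nu_j$, Chebyshev's inequality and (8) give (c).

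**(STEP 4) On this event, only the initial sweeps occur, once $T$ is large.** Suppose not. Then there are horizons $T\to\infty$, histories satisfying (a)–(c), times $t$ after the initial sweeps, a state $s$, and regular models $M'_T$ with $\pi_{M'_T}(s)\ne\pi(s)$, such that
$$
G_t(M'_T)<\log N_t(s,\pi(s))+\sqrt L\le2L. \tag{9}
$$
Extract a limit $M'$ of the $M'_T$. We have $n_t\ge\eta L$ and $\hat M_t\to M$. Joint lower semicontinuity of the divergence gives
$$
2\ge\liminf G_t(M'_T)/L\ge\eta\sum_z\mathrm{KL}(M(z)\|M'(z))\ge\eta\gamma,
$$
where the last step uses (2). In particular $M'\gg M$, so $M'\in\mathcal M$. If $t<t'_0$ infinitely often, (9) gives $\eta\gamma\le3\theta$, which is false.

We may thus assume that $t'_j\le t\le t'_{j+1}$ for a fixed $j$. By (b), we have $n_t=m$ on $\pi(U_j)$. Since $m/L\to\infty$, (9) forces $M'=M$ there. On the other pairs, (c) and the initial sweeps give $n_t\ge(\mu_j+\eta)L$. Therefore
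$$
\liminf G_t(M'_T)/L\ge\mathrm{KL}_{\mu_j}(M')+\eta\gamma\overset{(\dagger)}\ge(u_{j+1}-d(s))_++\eta\gamma.
$$
If $d(s)=u_i$ with $i\le j$, then $(\dagger)$ follows from Lemma A.2 (2) with $V=U_i$ and from (I). Otherwise it is trivial. But (9) and (b) bound the left side by $(u_{j+1}-d(s))_++4\theta$. This is a contradiction.

**(STEP 5) The total cost.** By Steps 3 and 4 and by (7), the expected number of sweeps is $\eta L+o(L)$. Each has conditional expected cost bounded by a constant that depends only on $M$.

With probability $1-o(1)$, the order placed at $t_j$ is that of scenario $d$. By (8), its conditional expected cost is then at most $(\tilde\nu_j\cdot\Delta+o(1))L$. Any other order has conditional expected cost $O(L)$. Certified plays and `UCRL2` contribute $O(1)$. So
$$
\mathrm{Reg}(T;M_T)\le\big(\mathrm{cost}(d)+\eta J\,\omega\cdot\Delta+c\eta+o(1)\big)L.\qquad∎
$$

### C.2 Proof of Proposition 5

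(1) We first show that $K(\cdot\,;d)$ is lower semicontinuous on $\mathcal K$. Let $M^n\to M$, and take schedules for $M^n$ of bounded cost, with $\nu_j=0$ on $\pi(U_j)$. The cost bounds their mass outside $\pi(\mathcal S)$. Then (N) bounds the rest, because $\pi$ reaches $C$ in bounded expected time.

A limit point of these schedules satisfies (N) for $M$. It also satisfies (I). Indeed, a smooth alternative for $M$ becomes an alternative for $M^n$, for large $n$, once its laws on $\pi(U_j)$ are replaced by those of $M^n$. This proves lower semicontinuity.

Next, take a version of `SchEx` that achieves $K(M;d)+\eta/3$ around $M$. It achieves $K(M;d)+2\eta/3$ around all sufficiently close centers. Otherwise, a diagonal sequence would realize $d$ around $M$ and contradict Theorem 3. So it is $\eta$-optimal on a neighborhood of $M$ in $\mathcal K$.

Cover $\mathcal K$ by finitely many such neighborhoods. Run $\lceil\sqrt L\rceil$ sweeps to select one that contains the center with probability $1-o(1)$, then start its learner afresh. A wrong selection costs $O(L)$ by Theorem 3.

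(2) At time $T_{i-1}$, restart `SchEx` with horizon $T_i$. Since $\log T_i\sim\log^2T_{i-1}$, the regret is polylogarithmic at all times, uniformly on compact sets of regular models. At time $T_i$, the earlier blocks contribute $O(\log T_{i-1})=o(\log T_i)$, uniformly near $M$. ∎

## Appendix D. Proof of Theorem 6

By Theorems 1 and 3, both assertions reduce to statements about schedules.

### D.1 A doubling schedule

For a prefix $(U_0,\dots,U_j)$ and $u\in[0,1]$, let
$$
F_j(u)=\inf\{\mu\cdot\Delta:\ \mu\in\mathrm{Flow}(U_j),\ I(\mu;U_i,U_j)\ge u-u_i\text{ for all }i\le j\}.
$$
This function is non-decreasing, and $F_{j+1}=F_j$ when $U_{j+1}=U_j$. Since $\mathrm{Flow}(U)$ grows with $U$, we have $F_j(u_{j+1})\le K(M;d)$ for every scenario $d$ with this prefix.

In period $j$, take $\nu_j=0$ if the last purchase was made with the same set $U_j$ and for a target $u\ge u_{j+1}$. Otherwise, let $u$ be the largest grid point with $F_j(u)\le2F_j(u_{j+1})$, and purchase a near-minimizer $\nu_j$ of $F_j(u)$. This defines a schedule.

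While $U_j$ stays the same, $F_j(u_{j+1})$ more than doubles from one purchase to the next. These purchases thus cost at most $4K(M;d)$ in total, up to an arbitrarily small error. The set $U_j$ takes at most $\ell$ values, which proves assertion (1).

### D.2 A model that defeats every schedule

**Idea of the proof.** A costly action leads to one of $k$ junctions, and each junction opens on $k$ rooms. At each junction, leaks soon reveal all the rooms but one, which must be explored at the learner's expense. Knowing these rooms, one explores them all with the same rides. Otherwise they are disclosed one by one, and each requires new rides. The adversary is in the spirit of lower bounds for online set cover (Alon et al., 2009).

**The model.** Fix $k\ge2$ and a small $\epsilon>0$. Set $\lambda=1+k/\epsilon^2$. For $0\le i\le k$, set $\tau_i=\lambda^{i-k}$ and $q_i=Q/\tau_i$, where $Q$ is chosen so that $q_1+\dots+q_k=1$. We take $\delta>0$ small in terms of $k$ and $\epsilon$, and implicit constants may depend on these two.

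The states are $o$, the junctions $v_i$ and the rooms $x_{ia}$, for $1\le i,a\le k$.

| State | Action | Mean reward | Next state |
|---|---|---|---|
| $o$ | stay | $g=(\frac12+\delta+3\delta^2)/3$ | $o$ |
| $o$ | ride | $\delta^2$ | $v_i$ with probability $q_i$ |
| $v_i$ | $a\in\{1,\dots,k\}$ | $2\delta^2$ if $a=1$, else $\delta^2$ | $x_{ia}$ |
| $x_{ia}$ | return | $\frac12$ | $o$ |

A Bellman solution is $h(o)=0$, $h(x_{ia})=\frac12-g$ and $h(v_i)=g-\delta-\delta^2$. The gap of *ride* is $\delta$, and the actions $a\ne1$ have gap $\delta^2$. So $M$ is regular, with $C=\{o\}$. We identify each room with its only pair.

**The scenarios.** For $(a_1,\dots,a_k)\in\{1,\dots,k\}^k$, let
$$
d(o)=0,\qquad d(v_i)=1,\qquad d(x_{ia_i})=\tau_i,\qquad d(x_{ia})=\tau_{i-1}\ \text{ for }a\ne a_i.
$$
The grid is $u_0=0$ and $u_{i+1}=\tau_i$. We have $U_0=\{o\}$. For $i\ge1$, the set $U_i$ consists of $o$, the rooms of the junctions before $v_i$, and the rooms of $v_i$ other than $x_{ia_i}$.

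**(STEP 1) Every schedule is expensive in some scenario.** Raise the reward of $x_{ia_i}$ by $(1+\epsilon)\delta/q_i$. The new model is regular. Its policy rides, plays $a_i$ at $v_i$, and plays $1$ at the other junctions. So it belongs to $\mathrm{Alt}(U_0,U_i)$. Since $\mathrm{kl}(\frac12,\frac12+y)\le2(1+\epsilon)y^2$ for small $y$, constraint (I) gives
$$
\mu_i(x_{ia_i})\ge q_iW,\qquad W=\frac{Q}{2(1+\epsilon)^3\delta^2}. \tag{10}
$$
Let $w_i=\mu_i(o,\text{ride})$. Constraint (N), at $v_i$ and at its rooms, gives
$$
\sum_a\mu_{i-1}(x_{ia})=q_iw_{i-1},\qquad\nu_i(x_{ia_i})\le q_i(w_i-w_{i-1}). \tag{11}
$$
In particular $w_i\ge W$, so $K(M;d)\ge\delta W>0$.

Now draw $(a_1,\dots,a_k)$ uniformly at random. By (C), the vector $\mu_{i-1}$ is independent of $a_i$. Averaging (10) and (11) gives $W\le\frac1k\mathbf Ew_{i-1}+\mathbf E[w_i-w_{i-1}]$. By induction,
$$
\mathbf Ew_k\ge kW\big(1-(1-1/k)^k\big)\ge(1-e^{-1})kW.
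$$
So some scenario has $\mathrm{cost}(d)\ge(1-e^{-1})k\delta W$.

**(STEP 2) Each scenario alone is cheap.** Set $\bar W=\dfrac{(1+\epsilon)Q}{2(1-\epsilon)^2\delta^2}$. Let $\mu$ be the invariant measure with no mass on *stay*, mass $(1+\epsilon)\bar W$ on *ride*, and
$$
\mu(v_i,a)=\mu(x_{ia})=q_i\bar W\big(\mathbf 1\{a=a_i\}+\epsilon/k\big).
$$
We claim that $\nu_0=\mu$, with $\nu_j=0$ for $j\ge1$, is a schedule for $\{d\}$.

Fix $0\le i\le k$. The only state of $U_i$ with a choice of actions is $o$. So every alternative in period $i$ gives *stay* a positive gap, hence has gain above $g$. It therefore suffices to take any $M'=(r',p')$ that equals $M$ on $\pi(U_i)$ and has $\mathrm{KL}_\mu(M')\le\tau_i$, and to show that $g^*(M')\le g$.

Every pair other than *stay* has mass of order $\delta^{-2}$, hence divergence $O(\delta^2)$. The divergence dominates the squared Hellinger distance. It follows that:

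- the rewards of *ride* and of the junction actions remain $O(\delta^2)$;
- each kernel puts mass $O(\delta^2)$ outside its original support;
- all other parameters move by $O(\delta)$.

Let $y_l$ be the largest absolute change of reward among the rooms of $v_l$, and set $y_0=0$. Then $y_l=0$ for $l<i$, and only the room $x_{ia_i}$ contributes to $y_i$. Pinsker's inequality gives
$$
2\bar W\Big(q_iy_i^2+\frac\epsilon k\sum_{l>i}q_ly_l^2\Big)\le\tau_i.
$$
Therefore
$$
\Big(\sum_lq_ly_l\Big)^2\overset{(\dagger)}\le\frac{\tau_i}{2\bar W}\Big(q_i+\frac k\epsilon\sum_{l>i}q_l\Big)\overset{(\ddagger)}\le\frac{(1+\epsilon)Q}{2\bar W}=(1-\epsilon)^2\delta^2, \tag{12}
$$
where $(\dagger)$ is the Cauchy–Schwarz inequality and $(\ddagger)$ uses $\sum_{l>i}q_l\le q_i/(\lambda-1)$.

Define
$$
h'(o)=0,\qquad h'(x_{la})=h(x_{la})+y_l+\tfrac13\epsilon\delta,\qquad h'(v_l)=h(v_l)+y_l+\tfrac23\epsilon\delta,
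$$
and consider the slack $g+h'(s)-r'(s,a)-p'(s,a)h'$. It is zero for *stay*. At rooms and junctions, it is at least $\frac13\epsilon\delta-O(\delta^2)$. For *ride*, note that $h$ is constant over junctions and that $y_l=O(\delta)$. So the change in the probabilities $q_l$ has an effect $O(\delta^2)$, and by (12) the slack is at least
$$
\delta-\sum_lq_ly_l-\tfrac23\epsilon\delta-O(\delta^2)\ge\tfrac13\epsilon\delta-O(\delta^2).
$$
All slacks are non-negative for small $\delta$, so $g^*(M')\le g$. This proves the claim, and $K(M;d)\le(1+\epsilon)\bar W(\delta+\delta^2)$.

**(STEP 3) Conclusion.** Every schedule for $\mathcal D$ has a scenario with
$$
\frac{\mathrm{cost}(d)}{K(M;d)}\ge(1-e^{-1})\,k\,\frac{(1-\epsilon)^2}{(1+\epsilon)^5(1+\delta)}.
$$
Since $1-e^{-1}>0.63$, this exceeds $0.6k$ for small $\epsilon$ and $\delta$. Theorem 1 now gives assertion (2). ∎
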